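# Measurement Error and Panel Length in Nonparametric Euler Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well a panel of $n$ independent households and $T$ waves can recover the discount factor in a nonparametric Euler equation. True consumption is a stationary Markov state, and it is reported with independent errors. First, let the error mechanism be unknown, with root mean square at most $\sigma$ in logs. Under Lipschitz and stability conditions on the pricing operator, the largest identified set has diameter of exact order $\sigma^T$, so no finite $T$ guarantees identification. Second, let the errors be lognormal and let the pricing operator smooth by $s$ derivatives. Under tail, moment and stability conditions, the minimax rate for fixed $T$ is exactly $(\log n)^{-sT/2}$. This holds for $T\ge2$ if the error variance is known and, under a persistence condition, for $T\geq3$ if it is not. Polynomial rates require, and are attained with, of order $\log n/\log\log n$ waves. Finally, in the same model the minimax risk for average risk aversion is at least of order $(\log nT)^{-s}$.

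**Keywords:** Euler Equation; Measurement Error; Partial Identification; Minimax Rates.

**JEL classification:** C14; C23; E21

## 1. Introduction

Household consumption is measured with error, and applied work on Euler equations usually takes the errors to be independent of all other variables. Escanciano (2019, Proposition 6.6) allows both marginal utility and the error mechanism to be nonparametric. He shows that two waves of data identify the discount factor locally and regularly. His conditions on the errors are independence restrictions given *reported* consumption, and he presents them as weaker than the usual independence assumption. They are not implied by it, as Example 1 below shows. This leaves open what can be learned under independent errors, and how much longer panels help.

I answer these questions when true consumption is a stationary Markov state. There are three results.

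The first concerns an unknown error mechanism of size $\sigma$. For a stable Lipschitz pricing operator, the worst-case diameter of the identified set is of exact order $\sigma^T$ (Theorem 4.1). Local identification can therefore fail for every finite $T$. The upper bound needs no completeness condition.

The second concerns lognormal errors. For a pricing operator of smoothness $s$, and under the regularity conditions of Section 5, the minimax rate is

$$(\log n)^{-sT/2}$$

(Corollary 5.1). The lower bound holds next to the textbook model with CRRA utility, even if the consumption process and the error distribution are known. An explicit estimator attains it. With three or more waves and persistent consumption, an unknown error variance does not change the rate.

The third result shows that this gain from additional waves does not extend to the average Arrow–Pratt coefficient. In the lognormal model its minimax risk is at least of order $(\log nT)^{-s}$ (Theorem 5.3). A panel of logarithmic length thus estimates the discount factor at a nearly parametric rate, while a panel of polynomial length estimates risk aversion at a logarithmic rate at best.

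The exponent $T$ has a simple source. Noise hides the rapidly oscillating functions of true consumption. The discount factor is the reciprocal of an eigenvalue, so it depends on all chains of transitions that leave the visible functions and later return to them. A panel of $T$ waves contains $T-1$ transitions and reveals the total effect of the chains that fit inside it. The shortest chain that it misses has $T$ links, and smoothness makes every link small.

Section 2 reviews related work, and Section 3 describes the model. Sections 4 and 5 treat unknown and lognormal errors. Section 6 concludes, and proofs are in the Appendix.

## 2. Literature Review

Without measurement error, the eigenvalue approach is developed by Hansen and Scheinkman (2009), Chen et al. (2014), Christensen (2017) and Escanciano et al. (2021). The last two papers estimate the eigenvalue at the parametric rate. With measurement error and CRRA utility, Alan, Attanasio and Browning (2009) recover the discount factor by combining one-period and two-period Euler equations. The use of several horizons below extends their idea to nonparametric utility. Aguiar and Kashaev (2021) take a revealed preference approach.

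Hu and Schennach (2008) and Hu and Shum (2012) identify latent distributions under completeness conditions. Gassiat, Le Corff and Lehéricy (2020) do so for additive errors under tail and dependence conditions. With normal errors, densities of smoothness $s$ are estimable at the rate $(\log n)^{-s/2}$; see Carroll and Hall (1988), Fan (1991) and, for transition densities, Lacour (2008). This is the rate that direct substitution would suggest for the discount factor. An unknown noise level can slow deconvolution further (Butucea and Matias 2005). I know of no earlier minimax rate for the discount factor under measurement error, nor of a deconvolution rate whose exponent is proportional to the panel length.

Small-error approximations go back to Chesher (1991); see also Evdokimov and Zeleneev (2024). Identified sets that shrink geometrically in $T$ appear in Chernozhukov et al. (2013). There the latent variable is constant over time, whereas here each wave brings a new one.

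Several tools are borrowed. Recursion (2) is the first-return, or Feshbach (1958), decomposition, which Cerrillo and Cao (2014) use to extrapolate short trajectories in physics. The lower bounds combine Le Cam's two-point method with the oscillating perturbations familiar from deconvolution. The variance estimator is a nonparametric relative of the three-wave method of Wiley and Wiley (1970).

## 3. Setting and Example

Let $X_t$ be the logarithm of true consumption, $R_t>0$ the gross return, and $Y_t=m(X_t,\varepsilon_t)$ the logarithm of reported consumption. The data are $n$ independent copies of

$$Z=(Y_1,R_2,Y_2,\dots,R_T,Y_T),\qquad T\ge2 .$$

As in Escanciano (2019), returns are household-specific. Let $L_2$ be the space of square integrable functions of $X_t$. The symbol $\|\cdot\|$ denotes Hilbert space norms and operator norms. The pricing operator and its adjoint are

$$Af(x)=\mathbb E[R_{t+1}f(X_{t+1})\mid X_t=x],\qquad A^*f(y)=\mathbb E[R_{t+1}f(X_t)\mid X_{t+1}=y].$$

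Write $u(x)$ for marginal utility at consumption $e^x$ and $\theta$ for the discount factor. A *structure* $\lambda$ consists of $\theta$, $u$, $m$ and the law of $(X_t,R_t,\varepsilon_t)_t$. Throughout, $M\ge1$ is a known constant.

**Assumption 1**: (i) $(X_t,R_t)$ is stationary, and the law of $(X_{t+1},R_{t+1})$ given the past depends only on $X_t$; (ii) $\theta Au=u$, where $0<\theta<1$ and $u\in L_2$ is positive and strictly decreasing; (iii) the $\varepsilon_t$ are iid and independent of the process $(X_t,R_t)_t$; (iv) $\|(\theta A)^j\|\le M$ for all $j\ge0$.

Part (ii) is the Euler equation. Part (iv) is a stability condition. By Perron–Frobenius theory, it holds for some $M$ whenever $A$ is compact with a positive kernel.

**Example 1**: *The Gaussian benchmark*. Fix $0<\varrho<1$, $\mu\ge0$ and $\gamma,\nu,\sigma_0>0$. For independent standard normal $\xi_t,\zeta_t,\varepsilon_t$, let

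$$X_{t+1}=\varrho X_t+\sqrt{1-\varrho^2}\,\xi_{t+1},\qquad \log R_{t+1}=\mu-\gamma(1-\varrho)X_t+\nu\zeta_{t+1},\qquad Y_t=X_t+\sigma_0\varepsilon_t. \tag{1}$$

The Euler equation holds with the CRRA marginal utility $u_0(x)=e^{-\gamma x}$ and $\theta_0=\exp\{-\mu-\nu^2/2-\gamma^2(1-\varrho^2)/2\}$. Call this structure $\lambda_0$.

Assumption 5(i) of Escanciano (2019) requires $X_{t+1}$ and $Y_t$ to be independent given $Y_{t+1}$. It fails here, because their conditional covariance is $\varrho\sigma_0^2/(1+\sigma_0^2)$.

The failure matters. In the normal law of $(X_t,X_{t+1},\log R_{t+1})$, raise the first two variances to $v\in[1,1+\sigma_0^2]$, keeping the other moments fixed. Lower the error variance to $1+\sigma_0^2-v$. For $T=2$ the law of $Z$ is unchanged. With $\gamma_v=\gamma(1-\varrho)/(v-\varrho)$, the variable $\log R_{t+1}-\gamma_v(X_{t+1}-X_t)$ is uncorrelated with $X_t$. Hence the Euler equation holds with $u(x)=e^{-\gamma_vx}$ and

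$$\theta_v=\frac1{\mathbb E R_t}\exp\left\{-\frac{\varrho\gamma^2(1-\varrho)^2}{v-\varrho}\right\}.$$

Thus two waves do not identify $\theta$ when the error variance is unknown. The eigenvalue problem for reported consumption gives $\theta_{1+\sigma_0^2}$, which exceeds the true value. ▲

## 4. Unknown Error Mechanism

The upper bounds rest on one construction. Given operators $G_1,\dots,G_{T-1}$, define

$$F_1=G_1,\qquad F_j=G_j-\sum_{i=1}^{j-1}F_iG_{j-i}. \tag{2}$$

Write $\mathrm s_{\min}(N)=\inf_{\|g\|=1}\|Ng\|$. Let $\vartheta(F_1,\dots,F_{T-1})$ be the smallest minimizer over $z\in[0,1]$ of

$$z+2M\,\mathrm s_{\min}\Big(I-\sum_{j=1}^{T-1}z^jF_j\Big). \tag{3}$$

**Lemma 4.1** *Let $B$ be a bounded operator on a Hilbert space and $0<\theta<1$. Suppose that $\theta Bu=u$ for some $u\ne0$ and that $\|(\theta B)^j\|\le M$ for all $j\geq 0$. Let $P$ be an orthogonal projection and $Q=I-P$, with $\|QB\|,\|BQ\|\le\eta\le1/2$. Define $F_j$ by (2) from $G_j=PB^jP$, acting on the range of $P$. Then, for any bounded operators $\tilde F_j$ on that range,*

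$$|\vartheta(\tilde F_1,\dots,\tilde F_{T-1})-\theta|\le 8M\eta^T+4M\sum_{j=1}^{T-1}\|\tilde F_j-F_j\|.$$

Apply this to the observable operators

$$G_jg(Y_1)=\mathbb E[R_2\cdots R_{j+1}\,g(Y_{j+1})\mid Y_1],$$

acting on square integrable functions of $Y_1$. Call the resulting number $\theta_T$. It depends only on the law of $Z$.

**Assumption 2**: (i) $\mathbb E(Y_t-X_t)^2\le\sigma^2$; (ii) if $\|f\|\le1$, then $Af$ and $A^*f$ have versions that are $M$-Lipschitz on $\mathbb R$.

Part (i) is the only restriction on $m$. Part (ii) holds if the kernel of $A$, with respect to the law of $X_t$, is $M$-Lipschitz in each argument.

Let $D_T(\sigma)$ be the supremum of $|\theta(\lambda)-\theta(\lambda')|$ over pairs of structures that satisfy Assumptions 1 and 2 and give the same law of $Z$.

**Theorem 4.1** *Let $M\ge5$, $0<\sigma\le1/(2M)$ and $T\ge2$. Under Assumptions 1 and 2, $|\theta_T-\theta|\le8M(M\sigma)^T$. Moreover, for an absolute constant $c>0$,*

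$$(c\sigma/T^2)^T\le D_T(\sigma)\le16M(M\sigma)^T.$$

*The lower bound holds within a family that has one consumption process and one distribution of additive errors $Y_t-X_t$. In this family $\theta$ is not locally identified.*

For $T=2$ the theorem gives the familiar bias of order $\sigma^2$. Each further wave gains one power of $\sigma$, and no method gains more uniformly over the class. The errors in the lower bound have a compactly supported characteristic function, so completeness fails there. The next section considers errors for which it holds.

## 5. Lognormal Errors

Fix an integer $s\ge1$, and let $\|f\|_s^2=\sum_{j=0}^s\|f^{(j)}\|^2$ be the Sobolev norm in $L_2$.

**Assumption 3**: (i) $Y_t=X_t+\sigma\varepsilon_t$, with $\varepsilon_t$ standard normal and $\sigma^2\le M$; (ii) $X_t$ has an $M$-Lipschitz density $\ell$, with $M^{-1}\le\ell\le M$, with respect to some $N(\mu_X,v)$, where $|\mu_X|\le M$ and $M^{-1}\le v\le M$; (iii) $\|Af\|_s,\|A^*f\|_s\le M\|f\|$ for all $f\in L_2$; (iv) $\mathbb E(R_1\cdots R_j)^4\le M^j$ for all $j\ge1$.

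The quantities $\ell$, $\mu_X$ and $v$ are unknown. The next condition is used only when $\sigma$ is unknown as well.

**Assumption 4**: The regressions $a_\pm(x)=\mathbb E[X_{t\pm1}\mid X_t=x]$ satisfy $\|a_\pm\|_s\le M$ and $a_\pm'\ge1/M$.

### 5.1 Estimation of the Discount Factor

Let $h=(h_0,\dots,h_k)^\top$ be the orthonormal Hermite polynomials for $N(0,1)$. For a polynomial $p$ and $w\ge0$, put $p^{[w]}(y)=\mathbb E\,p(y+i\sqrt w\,\xi)$, with $\xi$ standard normal. This operation removes normal noise of variance $w$, since $\mathbb E\,p^{[w]}(x+\sqrt w\,\xi)=p(x)$. Define

$$\Gamma_0(w)=\mathbb E\big[(hh^\top)^{[w]}(Y_1)\big],\qquad \Gamma_j(w)=\mathbb E\big[h^{[w]}(Y_1)\,R_2\cdots R_{j+1}\,h^{[w]}(Y_{j+1})^\top\big].$$

Hats denote sample analogs. Compute $\hat F_j$ by (2) from $\hat G_j=\hat\Gamma_0^{-1/2}\hat\Gamma_j\hat\Gamma_0^{-1/2}$, and set $\hat\theta(w)=\vartheta(\hat F_1,\dots,\hat F_{T-1})$. Set $\hat\theta(w)=0$ if $\hat\Gamma_0(w)$ is not positive definite.

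When $\sigma$ is unknown, choose $w$ so that the corrected series looks Markov. The departure from the Markov property is measured by

$$V(w)=\mathbb E[Y_1Y_3]-\mathbb E[Y_1h^{[w]}(Y_2)]^\top\,\Gamma_0(w)^{-1}\,\mathbb E[Y_3h^{[w]}(Y_2)].$$

Let $\hat w$ be the infimum of the $w\in[0,M]$ for which $\hat\Gamma_0(w)$ is positive definite and $\hat V(w)\le C_1k^{-s}$. Set $\hat w=0$ if there is no such $w$.

**Theorem 5.1** *There are constants $C_1$ and $C$, depending only on $s$ and $M$, with the following property. Let Assumptions 1 and 3 hold. Suppose that either (i) $T\ge2$ and $\hat\theta=\hat\theta(\sigma^2)$; or (ii) $T\ge3$, Assumption 4 holds and $\hat\theta=\hat\theta(\hat w)$. Then, for all $n,k\ge1$,*

$$\mathbb E|\hat\theta-\theta|\le\big(Ck^{-s/2}\big)^T+C^{k+T}n^{-1/2}.$$

### 5.2 Lower Bound and Minimax Rate

**Theorem 5.2** *Let $\lambda_0$ be the benchmark (1). There are constants $M_0$ and $c>0$, depending only on $\lambda_0$ and $s$, such that the following holds for all $n,T\ge2$. There is a structure $\lambda_1$ with the same consumption process and error distribution as $\lambda_0$, such that both satisfy Assumptions 1, 3 and 4 with $M=M_0$, and every estimator $\tilde\theta$ satisfies*

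$$\max_{i=0,1}\mathbb E_{\lambda_i}|\tilde\theta-\theta(\lambda_i)|\ge\big(c\,T^{-s-1}(\log n)^{-s/2}\big)^T.$$

Let $\mathcal R_{n,T}=\inf_{\tilde\theta}\sup_\lambda\mathbb E_\lambda|\tilde\theta-\theta(\lambda)|$ be the minimax risk in either of two models:

- (a) Assumptions 1 and 3 hold, $\sigma>0$ is fixed and known, and $T\ge2$.
- (b) Assumptions 1, 3 and 4 hold, $\sigma$ is unknown, and $T\ge3$.

**Corollary 5.1** *In both models, for $M$ sufficiently large:*

*(i) for fixed $T$, $\mathcal R_{n,T}\asymp(\log n)^{-sT/2}$;*

*(ii) if $T=o(\log n/\log\log n)$, then $\mathcal R_{n,T}\ge n^{-o(1)}$;*

*(iii) if $T\ge b\log n/\log\log n$ for a constant $b>0$, then $\mathcal R_{n,T}\le n^{-\min(bs,1)/2+o(1)}$.*

**Remark 1**: Let $f_\lambda$ be the density of $Z$. For fixed $T$, the proof of Theorem 5.2 gives a path with $\theta(\lambda)\to\theta_0$ along which

$$\sup|f_\lambda/f_{\lambda_0}-1|\le C\exp\{-c|\theta(\lambda)-\theta_0|^{-2/(sT)}\}.$$

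Conditions (i) and (ii) of Theorem 4.3 in Escanciano (2019) therefore hold for every $\rho$. He proposes the gauge $\exp(-1/\epsilon^a)$ for severely irregular problems, and the display corresponds to $a=1/(sT)$. This is a statement about likelihood ratios. It does not assert that the classical Fisher information vanishes at $\lambda_0$.

### 5.3 Average Risk Aversion

In the present notation, the average Arrow–Pratt coefficient studied in Escanciano (2019, Proposition 6.7) is

$$\chi(\lambda)=-\mathbb E[e^{-X_t}u'(X_t)/u(X_t)].$$

**Theorem 5.3** *Theorem 5.2 also holds, for another choice of $\lambda_1$, with its conclusion replaced by*

$$\max_{i=0,1}\mathbb E_{\lambda_i}|\tilde\chi-\chi(\lambda_i)|\ge c\,(\log nT)^{-s}\quad\text{for every estimator }\tilde\chi .$$

Escanciano (2019) finds the discount factor less sensitive to measurement error than risk aversion. Corollary 5.1 and Theorem 5.3 establish this ranking in terms of minimax rates, under independent lognormal errors, for every fixed $T\ge3$.

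## 6. Conclusions

Independence of the reporting errors does not ensure identification of the discount factor in any finite panel. Even known lognormal errors rule out uniform polynomial rates in the smoothness classes studied here when $T$ is fixed. Additional waves are nevertheless valuable: in both models, the attainable accuracy is the $T$-th power of a small quantity.

Two gaps remain. The upper and lower bounds agree in $\sigma$ and $n$ for fixed $T$, but their constants depend differently on $T$. Also, I have not shown that the bound for risk aversion is attained.

## 7. Appendix: Proofs of Main Results

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $k$, $T$, $w$ or the frequency $\omega$ introduced below.

### 7.1 Upper Bounds

**Proof of Lemma 4.1**: Extend (2) to all $j$ and put $G_0=I$. Insert $P+Q$ between consecutive factors of $B^j$, and sort the terms by the position of the first inserted $P$. This gives

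$$G_j=\sum_{i=1}^jPB(QB)^{i-1}P\,G_{j-i},\qquad\text{so}\qquad F_j=PB(QB)^{j-1}P.$$

For $j\ge2$ we have $F_j=P(BQ)(QB)^{j-1}P$, whence $\|F_j\|\le\eta^j$. Thus $N(z)=I-\sum_{j\ge1}z^jF_j$ converges on $[0,1]$, and its terms with $j\ge T$ have total norm at most $2\eta^T$.

For $0\le z<\theta$, the series $\sum_{j\ge0}z^jG_j$ converges absolutely and has norm at most $M/(1-z/\theta)$. By (2) it is the inverse of $N(z)$ as a formal power series, and hence as an operator. Therefore $\mathrm s_{\min}(N(z))\ge(\theta-z)/M$.

Next, $u=Pu+\theta QBu$ implies $u=\sum_{j\ge0}(\theta QB)^jPu$. Hence $Pu\ne0$ and

$$Pu=\theta PBu=\sum_{j\ge1}\theta^jF_jPu.$$

So $\mathrm s_{\min}(N(\theta))=0$.

It follows that $z+2M\mathrm s_{\min}(N(z))$ is at least $\theta+|z-\theta|$ on $[0,1]$, with equality at $z=\theta$. The criterion (3) for the $\tilde F_j$ differs from this function by at most $2M(2\eta^T+\sum_j\|\tilde F_j-F_j\|)$. Its minimizer is within twice that amount of $\theta$. ■

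**Proof of the upper bounds in Theorem 4.1**: Let $\mathcal H$ be the space of square integrable functions of $(X_1,Y_1)$. Let $J:L_2\to\mathcal H$ be the inclusion, so that $J^*$ is conditional expectation given $X_1$. Put $B=JAJ^*$. Then $B^j=JA^jJ^*$ for $j\geq1$ and $\theta BJu=Ju$.

Let $P$ be conditional expectation given $Y_1$. Assumptions 1(i) and 1(iii) give

$$PB^jg(Y_1)=\mathbb E[R_2\cdots R_{j+1}g(Y_{j+1})\mid Y_1].$$

If $f$ is $M$-Lipschitz, then $\|Qf(X_1)\|\le\|f(X_1)-f(Y_1)\|\le M\sigma$. Hence $\|QB\|$ and $\|BQ\|=\|QB^*\|$ are at most $M\sigma$. Lemma 4.1 gives the bound on $|\theta_T-\theta|$. Structures with the same law of $Z$ share $\theta_T$, which gives the bound on $D_T(\sigma)$. ■

For Theorem 5.1, fix $w\in[0,\sigma^2]$ and put $\tau=\sigma^2-w$. Split each error into two independent normal parts, so that $Y_t$ is the sum of

$$X_t^w=X_t+\sqrt\tau\,\varepsilon'_t$$

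and an independent $N(0,w)$ variable. Now let $\mathcal H$ be the space of square integrable functions of $(X_1,X_1^w)$, and define $B=JAJ^*$ as before. Let $P$ project on the polynomials in $X_1^w$ of degree at most $k$.

By the defining property of $p^{[w]}$, $\Gamma_0(w)$ is the Gram matrix of $h(X^w_1)$. Likewise $G_j=\Gamma_0^{-1/2}\Gamma_j\Gamma_0^{-1/2}$ is the matrix of $PB^jP$ in an orthonormal basis. Time subscripts are dropped when only one date is involved.

I use three standard Gaussian facts.

- (G1) Under $N(\mu,v)$, $\operatorname{Var}f\le v\,\mathbb E f'^2$.
- (G2) Under $N(\mu,v)$, for $1\le r\le s$ and $k\ge2s$, the $L_2$ distance from $f$ to the polynomials of degree at most $k$ is at most $(2v/k)^{r/2}\|f^{(r)}\|$. This follows from $\|f^{(r)}\|^2=v^{-r}\sum_l l(l-1)\cdots(l-r+1)f_l^2$, where the $f_l$ are the Hermite coefficients.
- (G3) For $q\geq2$, a polynomial of degree at most $k$ has $L_q$ norm at most $(q-1)^{k/2}$ times its $L_2$ norm (Janson 1997, Chapter 5).

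**Lemma 7.1** *Under Assumption 3(i)–(ii), for $k\ge2s$,*

$$\|Qf(X)\|\le C(k^{-s/2}+\sqrt\tau)\|f\|_s,\qquad \big\|Q\,\mathbb E[f(X)\mid X^w]\big\|\le C\big(k^{-s/2}+\sqrt{\tau/k}\big)\|f\|_s.$$

**Proof**: The law of $(X,X^w)$ has density $\ell(X)$ with respect to the normal law obtained by setting $\ell=1$. The two $L_2$ norms are therefore equivalent. Under the normal law, conditional expectation given $X^w=y$ is

$$\Phi f(y)=\mathbb E f\big(\mu_X+\beta(y-\mu_X)+\sqrt{\beta\tau}\,\xi\big),\qquad\beta=v/(v+\tau).$$

Since $(\Phi f)'=\beta\Phi(f')$, (G2) gives $\|Q\Phi f(X^w)\|\le Ck^{-s/2}\|f\|_s$. By (G1), $\|f(X)-\Phi f(X^w)\|\le C\sqrt\tau\|f\|_s$. This proves the first bound.

By Bayes' rule,

$$\mathbb E[f(X)\mid X^w]=\Phi f+\frac{\mathrm{cov}(f,\ell)}{\Phi\ell},\qquad \mathrm{cov}(f,\ell):=\Phi(f\ell)-\Phi f\,\Phi\ell .$$

The derivative of $\mathrm{cov}(f,\ell)$ is $\beta\{\mathrm{cov}(f',\ell)+\mathrm{cov}(f,\ell')\}$. In each of these three covariances, apply Cauchy–Schwarz and use (G1) on an undifferentiated argument. Each is then at most $C\sqrt\tau\,(\Phi(f'^2))^{1/2}$ in absolute value.

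Also $\Phi\ell\ge1/M$ and $|(\Phi\ell)'|\le M$. So the derivative of $\mathrm{cov}(f,\ell)/\Phi\ell$ has norm at most $C\sqrt\tau\|f\|_s$. Now (G2) with $r=1$ gives the second bound. ■

**Lemma 7.2** *Under Assumptions 1, 3 and 4, for $k$ larger than a constant, $|V(\sigma^2)|\le Ck^{-s}$ and $V(w)\ge c(\sigma^2-w)-Ck^{-s}$ on $[0,\sigma^2]$.*

**Proof**: The Markov property gives $\mathbb E[Y_1Y_3]=\mathbb E[a_-(X)a_+(X)]$. The two vectors in the definition of $V(w)$ are $\mathbb E[a_\mp(X)h(X^w)]$. Hence, with $\bar a_\pm=\mathbb E[a_\pm(X)\mid X^w]$,

$$V(w)=\langle Qa_-,Qa_+\rangle=\mathbb E\operatorname{Cov}\big(a_-(X),a_+(X)\mid X^w\big)+\langle Q\bar a_-,Q\bar a_+\rangle .$$

By Lemma 7.1, the last term is at most $C(k^{-s}+\tau/k)$ in absolute value. The covariance term vanishes when $\tau=0$.

In general, write the conditional covariance using two conditionally independent copies of $X$. Since $a'_\pm\ge1/M$, its mean is at least

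$$M^{-2}\,\mathbb E\operatorname{Var}(X\mid X^w)=M^{-2}\min_g\mathbb E(X-g(X^w))^2\ge M^{-3}\beta\tau\ge c\tau .$$

Here $\ell\ge1/M$ was used to pass to the normal law. For large $k$, this term absorbs $C\tau/k$. ■

**Proof of Theorem 5.1**: The loss is at most one, so by enlarging $C$ we may assume that $k$ exceeds any given constant.

*Step 1: polynomial bounds.* The generating function of the Hermite polynomials is $\sum_lh_l(x)t^l/\sqrt{l!}=e^{tx-t^2/2}$. The map $p\mapsto p^{[w]}(a+bx)$ sends it to

$$e^{btx-b^2t^2/2}\;e^{at+(b^2-1-w)t^2/2}.$$

Let $a$, $b$ and $w$ be bounded. By Cauchy's estimate on $|t|=\sqrt r$, the coefficient of $t^r$ in the second factor is at most $C^r/\sqrt{r!}$. So the coefficient of $h_j$ in the image of $h_l$ is at most $C^l\binom lj^{1/2}\le(2C)^l$.

Apply this to the affine maps that standardize the normal laws in Assumption 3 and their convolutions with the errors, and to the inverses of these maps. Together with (G3), it gives, uniformly in $w\le\sigma^2$ and $l\le2k$,

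$$\|\Gamma_0(w)\|,\quad\|\Gamma_0(w)^{-1}\|,\quad\mathbb E\,h_l(Y_t)^8\ \le\ C^k .$$

*Step 2: sampling error.* Let $\mathcal E$ be the largest error, in norm, of the sample moments $\hat\Gamma_j(w)$ over $j<T$ and $w\le\sigma^2$. In case (ii), include the other moments in $\hat V(w)$.

By Step 1 and (G3), every entry is a linear combination, with coefficients at most $C^k$, of $O(Tk^2)$ sample means that do not depend on $w$. These are the means of $h_l(Y_1)$ and $h_l(Y_1)R_2\cdots R_{j+1}h_{l'}(Y_{j+1})$ and, in case (ii), of $Y_1Y_3$, $Y_1h_l(Y_2)$ and $Y_3h_l(Y_2)$. By Hölder's inequality and Assumption 3(iv), each has variance at most $C^{k+T}/n$. Therefore

$$\mathbb E\,\mathcal E\le C^{k+T}n^{-1/2}.$$

Let $\Omega=\{\mathcal E\le C_2^{-k-T}\}$, with $C_2$ large. On $\Omega$, for all $w\le\sigma^2$, the matrix $\hat\Gamma_0(w)$ is positive definite and $\|\hat G_j-G_j\|\le C^{k+T}\mathcal E\le1$. In case (ii), also $|\hat V(w)-V(w)|\le k^{-s}$.

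By (2), $F_j$ is a signed sum of the $2^{j-1}$ products $G_{j_1}\cdots G_{j_r}$ with positive indices summing to $j$. Since $\|G_j\|\le M^j$, on $\Omega$ we have

$$\sum_{j<T}\|\hat F_j-F_j\|\le C^{k+T}\mathcal E\qquad\text{for all }w\le\sigma^2. \tag{4}$$

*Step 3: the value of $w$.* In case (i), $\tau=0$. In case (ii), use Lemma 7.2 to choose $C_1$ with $|V(\sigma^2)|\le(C_1-1)k^{-s}$. On $\Omega$, it follows that $\hat w\le\sigma^2$ and, by continuity, $V(\hat w)\le(C_1+1)k^{-s}$. Lemma 7.2 then gives $\sigma^2-\hat w\le Ck^{-s}$.

*Step 4: conclusion.* On $\Omega$, Lemma 7.1 and Assumption 3(iii) give $\|QB\|,\|BQ\|\le Ck^{-s/2}\le1/2$ at the selected $w$. Since (4) is uniform in $w$, Lemma 4.1 yields

$$|\hat\theta-\theta|\le(Ck^{-s/2})^T+C^{k+T}\mathcal E .$$

Off $\Omega$, the loss is at most $1\le C_2^{k+T}\mathcal E$. Take expectations. ■

### 7.2 Lower Bounds

Fix $\omega\ge1$. Put $\psi_0=\psi_T=1$ and $\psi_j(x)=\cos(j\omega x)$ for $1\le j<T$. Call a function *oscillating* if it is a linear combination of the functions $\cos(l\omega x)$ with integers $l\ge1$.

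The products $\psi_j(x)\psi_{j+1}(y)$, $0\le j<T$, are the $T$ links of the chain described in the Introduction. The next lemma says that this chain does not fit in the panel.

**Lemma 7.3** *Let $S\subseteq\{1,\dots,T-1\}$ be nonempty, and let $j_t\in\{0,\dots,T-1\}$ for $t\in S$. Collect factors to write*

$$\prod_{t\in S}\psi_{j_t}(x_t)\psi_{j_t+1}(x_{t+1})=\prod_{t=1}^Tg_t(x_t).$$

*Then at least one $g_t$ is oscillating.*

**Proof**: Suppose not, and let $t_0,\dots,t_1$ be a maximal run of consecutive elements of $S$. Then $g_{t_0}=\psi_{j_{t_0}}$, which forces $j_{t_0}=0$.

If $t_0<t\le t_1$ and $j_{t-1}=t-1-t_0$, then $g_t=\psi_{t-t_0}\psi_{j_t}$. This is oscillating unless $j_t=t-t_0$. By induction, $g_{t_1+1}=\psi_{t_1-t_0+1}$. Its index lies between $1$ and $T-1$, so it is oscillating, a contradiction. ■

For $0\le\delta\le1/4$, define

$$L=(1-2\delta^T)^{-1},\qquad\alpha=2L\delta,\qquad b_j=2\delta^{T-j},\qquad f=1+\sum_{j=1}^{T-1}b_j\psi_j .$$

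Then $\sum_jb_j\le4\delta$, and

$$1+\frac{\alpha b_1}2=L,\qquad\frac{\alpha b_{j+1}}2=Lb_j\quad(1\le j\le T-2),\qquad\alpha=Lb_{T-1}. \tag{5}$$

**Proof of the lower bound in Theorem 4.1**: Let $p$ be the convolution of the densities $(1-\cos x)/(\pi x^2)$ and $e^{-|x|}/2$. Then $0<p\le1/2$, $|p'|\le p$, and the Fourier transform of $p$ is supported in $[-1,1]$. Put

$$g(x)=\tfrac12-\int_{-\infty}^xp,\qquad q=p\Big/\int p^2 .$$

The functions $p$, $g$ and $q$ are entire of exponential type one. By the Paley–Wiener theorem, the Fourier transforms of $p$, $pg$ and $pq$ are supported in $[-2,2]$.

Let the $X_t$ be iid with density $p$, and let $Y_t=X_t+\sigma\varepsilon_t$. Here $\varepsilon_t$ has density proportional to $(\sin x/x)^4$, rescaled to variance one. Its characteristic function is supported in an interval $[-C_0,C_0]$. Take

$$\omega=C_0/\sigma+3,\qquad0\le\delta\le c_0/(T^2\omega),$$

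where $c_0$ is a small absolute constant.

Let $R_{t+1}=2+D_{t+1}$. Given the path of $X$, the signs $D_{t+1}=\pm1$ are independent, with means $g(X_t)+2\Delta(X_t,X_{t+1})$, where

$$\Delta(x,y)=\alpha\Big\{\psi_1(y)+q(x)\sum_{j=1}^{T-1}\psi_j(x)\psi_{j+1}(y)\Big\}.$$

The function $\Delta$ and its first derivatives are bounded by $Cc_0$. The kernel of $A$ is $2\{1+g(x)/2+\Delta(x,y)\}$. It lies in $[1,3]$ and is $1$-Lipschitz in each argument, so Assumption 2 holds.

Set $u=1+g/(2L)+q(f-1)$. We have $\mathbb Eg(X)=0$ and $\mathbb Eq(X)=1$. The supports of the Fourier transforms then give $\mathbb Eu(X)=1$ and $\mathbb E[\psi_j(X)u(X)]=b_j/2$ for $1\le j<T$. By (5),

$$\tfrac12Au=1+\frac g2+\frac{\alpha b_1}2+q\sum_{j=1}^{T-2}\frac{\alpha b_{j+1}}2\psi_j+\alpha q\psi_{T-1}=Lu .$$

Thus $\theta=1/(2L)=1/2-\delta^T$.

For small $c_0$, we have $1/2\le u\le3/2$ and $u'\le p\{-1/(2L)+C\delta T\omega\}<0$. If $\|\phi\|\le1$, then $|\theta A\phi|\le3/2\le3u$. By positivity of the kernel, $|(\theta A)^j\phi|\le3u\le5$ for all $j\ge1$. So Assumption 1 holds.

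It remains to show that the law of $Z$ does not depend on $\delta$. The latent density is

$$\prod_{t=1}^Tp(x_t)\prod_{t=1}^{T-1}\tfrac12\{1+D_{t+1}g(x_t)+2D_{t+1}\Delta(x_t,x_{t+1})\}.$$

Expand it into products of functions of one variable. By Lemma 7.3, every term that involves $\Delta$ has a factor equal to $p$, $pg$ or $pq$ times an oscillating function. The Fourier transform of that factor vanishes on $[-C_0/\sigma,C_0/\sigma]$. Convolution with the error density therefore removes the term.

All admissible values of $\delta$ thus give the same law of $Z$. Comparing the two extreme values gives the lower bound. Letting $\delta\to0$ shows that local identification fails. ■

The remaining proofs perturb the benchmark. Put $\kappa=e^{-1/(2\nu^2)}\sin1$. For a function $\Delta(x,y)$ with $|\Delta|\le\kappa/2$, keep the equations (1) and the laws of $X$ and $\varepsilon$. Given the path of $X$, draw the $\zeta_{t+1}$ independently, with density

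$$1+\kappa^{-1}\Delta(X_t,X_{t+1})\sin(z/\nu)$$

with respect to $N(0,1)$.

For a standard normal $\zeta$, $\mathbb E[e^{\nu\zeta}\sin(\zeta/\nu)]=\kappa\,\mathbb Ee^{\nu\zeta}$. Hence the kernel of the new pricing operator $A_\Delta$ is the benchmark kernel times $1+\Delta$. Exponential tilting gives

$$\theta_0A_\Delta(u_0\phi)=u_0\,K[(1+\Delta(x,y))\phi(y)], \tag{6}$$

where $K$ integrates $y$ against $N(\varrho x-\gamma(1-\varrho^2),\,1-\varrho^2)$.

**Lemma 7.4** *There are constants $c_1>0$ and $M_0$ with the following property. Suppose that the partial derivatives of $\Delta$ of orders $0,\dots,s$ are bounded by $c_1$. Suppose that $\theta A_\Delta u=u$, with $|\theta-\theta_0|\le c_1$ and $u\in L_2$ positive and strictly decreasing. Then Assumptions 1, 3 and 4 hold with $M=M_0$.*

**Proof**: Here $\ell=1$ and $a_\pm(x)=\varrho x$. Under $\lambda_0$, $\log(R_1\cdots R_j)$ is normal with mean and variance $O(j)$, and the likelihood ratio of $j$ returns is at most $2^j$. This gives Assumption 3(iv).

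The benchmark kernel is the exponential of an affine function times $\varphi_\varrho(x,y)/\{\varphi(x)\varphi(y)\}$. Here $\varphi_\varrho$ is the density of $(X_t,X_{t+1})$ and $\varphi$ is the standard normal density. The function $\varphi_\varrho^2/(\varphi\otimes\varphi)$ is an integrable Gaussian function, because its precision matrix has eigenvalues $2/(1\pm\varrho)-1>0$.

Differentiation multiplies the benchmark kernel by polynomials. Hence the kernel of $A_\Delta$ and its derivatives up to order $s$ have bounded Hilbert–Schmidt norms. This gives Assumption 3(iii), and also $\|\theta A_\Delta-\theta_0A_0\|\le Cc_1$.

By (6), the compact operator $\theta_0A_0$ has eigenvalues $\varrho^j$, $j\geq0$, with eigenfunctions $u_0$ times a polynomial of degree $j$. These eigenfunctions span a dense subspace. So the $\varrho^j$ form its whole nonzero spectrum, and each is algebraically simple.

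Take a circle $|z|=r$ with $\varrho<r<1$, and a disjoint small circle around $1$. Separated parts of the spectrum are stable under small bounded perturbations (Kato 1976, Section IV.3). So, for small $c_1$, the spectrum of $\theta A_\Delta$ lies inside these circles, and its resolvent is uniformly bounded on them. The spectral projection for the second circle has rank one, and its eigenvalue must be $1$. Contour integration gives $\|(\theta A_\Delta)^j\|\le C+Cr^j$, which is Assumption 1(iv). The other conditions hold by construction. ■

The *mass* of a finite sum of complex exponentials is the sum of the absolute values of its coefficients. It is submultiplicative.

The likelihood ratio of $Z$ with respect to the benchmark is $\mathbb E_{\lambda_0}[\mathcal L\mid Z]$, where

$$\mathcal L=\prod_{t=1}^{T-1}\big\{1+\kappa^{-1}\sin(\zeta_{t+1}/\nu)\,\Delta(X_t,X_{t+1})\big\}. \tag{7}$$

Given $Z$, the factor $\sin(\zeta_{t+1}/\nu)$ is a function of $X_t$ with mass one and frequencies $\pm\beta_0$, where $\beta_0=\gamma(1-\varrho)/\nu^2$.

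Under $\lambda_0$, the vector $(X_1,\dots,X_T)$ is normal given $Z$. Its precision matrix has norm at most $(1+\varrho)/(1-\varrho)+\sigma_0^{-2}+\nu^2\beta_0^2$, for every $T$. Consequently

$$\Big|\mathbb E_{\lambda_0}\Big[\exp\Big(i\sum_tw_tX_t\Big)\,\Big|\,Z\Big]\Big|\le\exp\Big(-c\sum_tw_t^2\Big). \tag{8}$$

**Proof of Theorem 5.2**: Let $\omega\ge1+2\beta_0$ and $\delta=c_0T^{-1}(T\omega)^{-s}$, with $c_0$ small. Note that $T^2\delta\le c_0$. Put

$$d(x,y)=\sum_{j=0}^{T-1}\psi_j(x)\psi_{j+1}(y),\qquad W(x,y)=\{1+\alpha d(x,y)\}f(y)-Lf(x).$$

By (5), $Lf(x)$ is exactly the part of $\{1+\alpha d(x,y)\}f(y)$ with frequency zero in $y$. So every exponential in $W$ has a frequency of absolute value at least $\omega$ in $y$, and $W$ has mass at most $CT\delta$.

It follows that $KW$ has mass at most $CT\delta e^{-c\omega^2}$ and frequencies at most $3T\omega$. The same holds for $Kf-1$. Define

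$$r=-KW/Kf,\qquad\Delta(x,y)=\alpha d(x,y)+r(x).$$

Then $K[(1+\Delta)f]=Lf$. By (6), the Euler equation holds exactly, with

$$u=u_0f,\qquad\theta=\theta_0/L=\theta_0(1-2\delta^T).$$

The derivatives up to order $s$ of $\alpha d$, $KW$, $Kf-1$ and $f-1$ are bounded by $CT\delta(3T\omega)^s\le Cc_0$. For small $c_0$, it follows that $u>0$ and $u'=u_0(f'-\gamma f)<0$, and that Lemma 7.4 applies. Call this structure $\lambda_1$. The lemma covers $\lambda_0$ as well, by taking $\Delta=0$.

Each factor in (7) is bounded by $1+CT\delta$, and $|r|\le CT\delta e^{-c\omega^2}$. Since $T^2\delta\le c_0$, deleting $r$ changes $\mathcal L$ by at most $Ce^{-c\omega^2}$.

After this deletion, and given $Z$, the function $\mathcal L-1$ is a sum of exponentials in $(X_1,\dots,X_T)$ with mass at most $(1+CT\delta)^T\le C$. By Lemma 7.3, each exponential has a frequency of absolute value at least $\omega-\beta_0\ge\omega/2$ in some coordinate. By (8),

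$$\big|\mathbb E_{\lambda_0}[\mathcal L\mid Z]-1\big|\le Ce^{-c\omega^2}.$$

This is the bound in Remark 1.

Take $\omega^2=C_3\log n$, with $C_3$ large. The total variation distance between the two laws of the sample is then at most $Cne^{-c\omega^2}\le1/2$. The sum of the two risks of any estimator is at least $|\theta-\theta_0|$ times one minus this distance. So the larger risk is at least $\theta_0\delta^T/2$, which proves the theorem. ■

**Proof of Corollary 5.1**: The lower bounds in (i) and (ii) follow from Theorem 5.2, with $\sigma_0=\sigma$ in model (a). For the upper bound in (i), use Theorem 5.1 with $k=\lceil c\log n\rceil$ and $c$ small.

For (iii), keep only $\lceil b\log n/\log\log n\rceil$ waves and take $k=\lceil\log n/\log\log n\rceil$. The two terms in Theorem 5.1 become $n^{-bs/2+o(1)}$ and $n^{-1/2+o(1)}$. ■

**Proof of Theorem 5.3**: Now take $\omega^2=C_3\log(nT)$, $\delta=c_0\omega^{-s}$, and

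$$f(x)=1+\delta\cos(x/2)\cos(\omega x),\qquad\Delta(x)=f(x)/Kf(x)-1 .$$

By (6), $u=u_0f$ solves the Euler equation with discount factor $\theta_0$. As before, for small $c_0$ it is positive and strictly decreasing, and Lemma 7.4 applies.

Since $|\Delta-(f-1)|\le Ce^{-c\omega^2}$, replacing $\Delta$ by $f-1$ changes the law of $Z$ by at most $CTe^{-c\omega^2}$ in total variation. After this replacement, expand (7) over the subsets $S$ of $\{1,\dots,T-1\}$. The term indexed by $S$ has mass at most one. Its exponentials have frequency at least $\omega/2$, in absolute value, in each of $|S|$ coordinates.

By (8), the likelihood ratio of $Z$ is therefore within $(1+e^{-c\omega^2})^T-1$ of one. For large $C_3$, the two laws of the sample are within $1/2$ in total variation.

Finally, let $\xi$ be standard normal. Exponential tilting and integration by parts give

$$\chi(\lambda_1)-\chi(\lambda_0)=-\mathbb E[e^{-\xi}(\log f)'(\xi)]=-e^{1/2}\,\mathbb E[\xi\log f(\xi-1)].$$

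Expand $\log f$ to second order in $\delta$. The only terms with frequency below $\omega/2$ are $-\delta^2(1+\cos x)/8$. Since $\mathbb E[\xi\cos(\xi-1)]=e^{-1/2}\sin1$,

$$\chi(\lambda_1)-\chi(\lambda_0)=\frac{\sin1}{8}\,\delta^2+O\big(\delta^3+\delta e^{-c\omega^2}\big).$$

Choose first $c_0$ small and then $C_3$ large. The difference is then at least $c(\log nT)^{-s}$, and the two-point bound completes the proof. ■
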